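# SHARP LIMITS ON LEVEL SET BOUNDS FOR A CLASS OF REVERSE CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The level set algorithm of Ben Saad and Jacobsen bounds a linear program with one reverse convex constraint in $\mathbb R^n$ by means of $n$ half-spaces through a feasible point $y$ of the level surface. We determine how good a valid bound of this kind can be, for any number $N\ge n\ge3$ of half-spaces. Suppose that the excluded convex set lies between two balls which touch at $y$, and that the objective is not normal to them there. If $y$ is within $\varepsilon$ of optimal, then the smallest gap that can be certified is, in the worst case over all polytopes, of exact order $\varepsilon^{\kappa/(\kappa+2)}$, where $\kappa=\lfloor\frac{N-1}{n-1}\rfloor+\lfloor\frac{N-2}{n-1}\rfloor$. For $N=n$ this is the cube root of $\varepsilon$, and for an ellipsoid we find that worst case exactly. The proof also gives the order of the clearance needed to fit a polytope with $N$ facets between two spheres in any fixed dimension.

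## 1. Introduction

A reverse convex constraint removes an open convex set from the feasible region of a linear program. Feasible points give upper bounds on the optimal value, and a global method must supply lower bounds to match. These are commonly obtained by discarding a polyhedron which contains no feasible point and solving linear programs on what remains.

The cuts of Tuy [13] discard a half-space. Hillestad and Jacobsen [8] showed that a sequence of such cuts may fail to approach the feasible region, and in [9] they gave a finite method which searches edges. Sen and Sherali [11] treated reverse convex constraints as disjunctions. More recently, Towle and Luedtke [12] derived disjunctions from basic solutions lying outside the excluded set. For integer programs, limits on the power of general disjunctions have been proved by Dey, Dubey and Molinaro [5].

Ben Saad and Jacobsen [1] proposed to discard a cone with $n$ facets whose apex $y$ lies on the level surface and in the interior of the polytope. Each round of their algorithm solves $n$ linear programs and adds a cut on the objective. They returned to the algorithm in a short comment [2], whose text was not available to us. Section 3 gives an example on which the algorithm stops at a non-optimal point; in view of [2], we claim no priority for the fact that it can fail.

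Our subject is how far any repair of this bounding scheme can go. We keep $y$ fixed, but allow an arbitrary cone with $N$ facets, unlimited computation in choosing and verifying it, and any number of rounds linked by objective cuts. Suppose that the level surface is round at $y$ (definition 4), that the objective is not normal to it there, and that $y$ is $\varepsilon$-optimal. Theorem 3 shows that, in the worst case over all polytopes and for $n\ge3$, the best gap certified by $n$ linear programs has order $\varepsilon^{1/3}$. One more linear program gives $\varepsilon^{1/2}$. The exponent then stays the same until $N=2n-1$, when it becomes $3/5$, and it is less than one for every $N$. Theorem 2 gives the exact worst case for $N=n$ when the excluded set is an ellipsoid, as it is in the test problems of [1, section 5].

These results rest on a question about nested bodies. Place a ball of radius $r$ inside the unit ball of $\mathbb R^d$, with the centers at distance $\zeta$. A simplex fits between them exactly when $(1-r)^2-\zeta^2\ge(d-1)^2r^2$. This is due to Chapple and Euler for $d=2$, and to Grace and Danielsson for $d=3$ (see also Milne [10]). For general $d$, Egan proved sufficiency and Drozdov [6] proved necessity. Gibson, Saldanha and Tomei [7] treated simplices, parallelotopes and cross polytopes between ellipsoids. In the plane, polygons with any number of sides are covered by the theory of Poncelet's porism [4].

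We know of no corresponding result for an arbitrary number of facets when $d\ge3$. Corollary 1 shows that, for fixed $d$ and $N$, the critical order of $(1-r)^2-\zeta^2$ is $r^{\kappa+1}$. The main step bounds the length of a thin tube inside the convex hull of $N$ points of hyperbolic space. The volume estimate of Benjamini and Eldan [3] gives a bound which is polynomial in the reciprocal of the radius. We show that the growth is logarithmic and find its exact coefficient.

## 2. Definitions

The problem is $\min\{c^Tx\mid x\in F\}$, where $F=F_A\setminus K$. The following assumptions hold throughout.

(1) $n\ge3$ and $c\ne0$.

(2) $F_A=\{x\in\mathbb R^n\mid Ax\ge f\}$ is bounded.

(3) $K=\{x\mid g(x)>0\}$ is non-empty and bounded, where $g$ is concave on $\mathbb R^n$. Thus $K$ is open and convex.

(4) A point $y\in\operatorname{Int}(F_A)\cap\partial K$ is given.

**DEFINITION 1**

Let $h(x)=c^T(y-x)$. The *true gap* is $\max\{h(x)\mid x\in F\}$.

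**DEFINITION 2**

An *$N$-term $y$-disjunction* is a list of closed half-spaces $H_1,\dots,H_N$, not necessarily distinct, each having $y$ on its boundary. It is *valid* if $F\subseteq\bigcup_iH_i$. Its *certified gap* is
$$\max_{i=1,\dots,N}\ \max\{h(x)\mid x\in F_A\cap H_i\}.$$
The complement of $\bigcup_iH_i$ is $y+R$, where $R$ is defined by $N$ strict homogeneous linear inequalities. We call such a set $R$, which may be empty, an *$N$-cone*.

**DEFINITION 3**

Fix $K$, $c$ and $y$. Let $\Delta_N(F_A)$ be the infimum of the certified gaps of all valid $N$-term $y$-disjunctions. For $\varepsilon>0$, let $\delta_N(\varepsilon)$ be the supremum of $\Delta_N(F_A)$ over all polytopes which have $y$ in their interior and true gap at most $\varepsilon$.

**DEFINITION 4**

$K$ is *round at $y$* if there are open balls $B_1\subseteq K\subseteq B_2$, both having $y$ on their boundary. We write $D_1,D_2$ for their diameters and $\nu$ for their common inward unit normal at $y$.

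Roundness holds, for example, when $g$ is strongly concave with a Lipschitz gradient. It implies that the open segment from $y$ to any other point $x\in\overline K$ lies in $K$. Indeed, $\nu^T(x-y)>0$, so the segment begins inside $B_1$.

Objective cuts do not help a disjunction. The set $F_A\cap H_i$ is convex and contains $y$, so $h$ takes on it every value between zero and its maximum. Adding a cut $h(x)\le t$, with $t\ge0$, therefore only replaces the certified gap by the smaller of itself and $t$. Hence no number of rounds, each using a valid $N$-term $y$-disjunction and passing on an objective cut, can certify a gap below $\Delta_N(F_A)$.

## 3. The algorithm and a counterexample

We recall the first round of the algorithm of [1]. Let $x^0\in K$ be a nondegenerate optimal vertex of the linear program, and let $z^1,\dots,z^n$ be the points where its edge rays meet $\partial K$. While $z^j\notin F_A$, find the point $u$ where the segment from $y$ to $z^j$ leaves $F_A$, and move $z^j$ to the point where the ray from $x^0$ through $u$ meets $\partial K$. Denote the limits by $z_*^j$.

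Let $H_i$ be the half-space which omits $x^0$ and whose boundary contains $y$ and all $z_*^j$ with $j\ne i$. The objective is minimized over each $F_A\cap H_i$. If the value of the best $z_*^j$ does not exceed the largest of these minima, that point becomes the new $x^0$ and, being feasible, is returned. Otherwise the smallest minimum is imposed as an objective cut.

*Example 1.* Let $F_A=[0,5]^3$, $c=(M,1,1)$ with $M>10$, $y=(2,1,1)$, and
$$g(x)=5-2x_1-3x_1^2+7(x_2+x_3)-x_2^2-x_2x_3-x_3^2 .$$

**PROPOSITION 1**

In example 1 the optimal value is $10$, and the algorithm returns a point of value $M$.

*Proof*

One vertex of $F_A\cap\{c^Tx\le10\}$ is $(0,5,5)$, where $g=0$. The others are $0$, $(0,5,0)$, $(0,0,5)$, $(10/M,0,0)$, $(5/M,5,0)$ and $(5/M,0,5)$, where $g>0$. By concavity, $(0,5,5)$ is the unique optimum.

The algorithm starts at $x^0=0$. The point $z^1=(1,0,0)$ is feasible and does not move. The point $z^2$ starts at $(0,(7+\sqrt{69})/2,0)$ and stays in the plane of points $(2\theta,x_2,\theta)$. On this plane
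$$g=5+3\theta-13\theta^2+7x_2-x_2^2-\theta x_2 .$$
This equals $(1-\theta)(15+13\theta)$ at $x_2=5$, and it decreases strictly in $x_2$ for $x_2\ge5$, $\theta\ge0$.

Suppose that $z^2$ has $x_2>5$ and $0\le\theta<1$, as it does initially. Then $u$ has $x_2=5$ and $\theta(z^2)<\theta(u)<1$, so $g(u)>0$. The next point is therefore $\eta u$ with $\eta>1$. It has $x_2>5$ and $g=0$, which forces $\theta<1$.

Thus the successive values of $\theta$ increase to a positive limit, and the factors $\eta$ tend to one. The limit point has $x_2=5$ and $g=0$, so $z_*^2=(2,5,1)$. By symmetry, $z_*^3=(2,1,5)$.

The three half-spaces are
$$x_1\ge2,\qquad x_1-x_2\ge1,\qquad x_1-x_3\ge1,$$
with minima $2M$, $M$ and $M$. Since $c^Tz_*^1=M$, the algorithm returns $z_*^1$. □

The optimum lies in none of these half-spaces, contrary to lemma 4 and theorem 2 of [1]. The proof of that lemma takes $g$ to be non-negative on a whole half-line, whereas concavity gives this only on a segment. From now on we consider valid disjunctions only.

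## 4. Polytopes between two ellipsoids

In this section $d\ge2$, $N\ge d+1$, and $B$ is the closed unit ball of $\mathbb R^d$. Put
$$\kappa=\Big\lfloor\frac{N-1}{d}\Big\rfloor+\Big\lfloor\frac{N-2}{d}\Big\rfloor .$$
Write $N=kd+j$ with $k\ge1$ and $1\le j\le d$. Then $\kappa=2k-1$ if $j=1$, and $\kappa=2k$ otherwise.

The case of a simplex is known [7]; see also [6]. We include a short proof.

**LEMMA 1**

Let $M$ be a symmetric positive definite $d\times d$ matrix. There are $d+1$ points of $B$ whose convex hull contains $MB$ if and only if $\operatorname{tr}M\le1$.

*Proof*

Let the points be $x^i$, with barycentric coordinate functions $\beta_i+r_i^Tx$. Then $\sum\beta_i=1$ and $\sum x^ir_i^T=I$. Non-negativity on $MB$ gives $\|Mr_i\|\le\beta_i$. Hence $\operatorname{tr}M=\sum r_i^TMx^i\le1$.

Conversely, we may assume that $\operatorname{tr}M=1$. The quadratic form with matrix $\operatorname{diag}(1,-M)$ has trace zero. It therefore vanishes on some orthonormal basis $\{(\beta_i,r_i)\}$ of $\mathbb R^{d+1}$: choose a unit vector on which it vanishes, and continue in the orthogonal complement. After changing signs, $\beta_i=\|M^{1/2}r_i\|>0$. Put $x^i=M^{1/2}r_i/\beta_i\in B$.

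For $u\in B$, the weights $\beta_i(\beta_i+r_i^TM^{1/2}u)$ are non-negative. Since $\sum\beta_i^2=1$, $\sum\beta_ir_i=0$ and $\sum r_ir_i^T=I$, the weights sum to one and combine the $x^i$ to give $Mu$. □

For general $N$ we use homogeneous coordinates. To $x=(x_1,x')\in\mathbb R^d$ associate the ray through $(\lambda,\mu,\xi)=(1+x_1,1-x_1,x')$. Convex hulls become conical hulls, and $B$ becomes
$$L=\{(\lambda,\mu,\xi)\mid\lambda,\mu\ge0,\ \|\xi\|^2\le\lambda\mu\}.$$
For an interval $I$ and $0<\rho\le1$, define the *tube*
$$T(I,\rho)=\{(e^\tau,e^{-\tau},\xi)\mid\tau\in I,\ \|\xi\|\le\rho\}.$$
The linear maps
$$(\lambda,\mu,\xi)\mapsto(e^\sigma\lambda,e^{-\sigma}\mu,\xi)\tag{1}$$
preserve $L$ and translate $I$, so only the length of $I$ matters.

The argument has three parts. We first find inequalities satisfied by the generators of any cone containing a tube. We then combine them into a bound on its length. Finally, we give a construction which matches the leading term of that bound.

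**LEMMA 2**

Suppose that $T([0,\ell],\rho)$ lies in the cone generated by the vectors $(e^{\tau_i},e^{-\tau_i},w_i)$, where $\tau_1\le\dots\le\tau_N$ and $\|w_i\|=1$. Put $\tau_0=-\infty$ and $\tau_{N+1}=+\infty$. Then, for all $\tau\in[0,\ell]$,
$$\rho\le e^{\tau_i-\tau}+e^{\tau-\tau_{i+d}},\qquad 0\le i\le N-d+1,\tag{2}$$
$$\tau_1+\tau_2\le\log2,\tag{3}$$
$$\rho\le2e^{-\tau_d-\tau}+e^{\tau-\tau_{d+1}}.\tag{4}$$

*Proof*

For each point of the tube, with parameters $(\tau,\xi)$, there are weights $\omega_l\ge0$ such that
$$\sum\omega_le^{\tau_l}=e^\tau,\qquad\sum\omega_le^{-\tau_l}=e^{-\tau},\qquad\sum\omega_lw_l=\xi .$$
The first two equations give
$$\sum_{l\le i}\omega_l\le e^{\tau_i-\tau},\qquad\sum_{l\ge i}\omega_l\le e^{\tau-\tau_i}.\tag{5}$$

The $d-1$ vectors $w_{i+1},\dots,w_{i+d-1}$ lie in $\mathbb R^{d-1}$, so some unit vector $u$ has a non-positive inner product with each of them. Take $\xi=\rho u$. Then $\rho=\sum\omega_lu^Tw_l$, and (5) gives (2).

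Next take $(\tau,\xi)=(0,0)$. The $w_l$ are unit vectors, so $\omega_1\le\sum_{l\ge2}\omega_l\le e^{-\tau_2}$. Therefore
$$1=\sum\omega_le^{-\tau_l}\le e^{-\tau_1}\sum\omega_l\le2e^{-\tau_1-\tau_2},$$
which is (3).

For (4), consider the $d-1$ homogeneous equations
$$u^Tw_l=\beta e^{-\tau_l},\qquad l=1,\dots,d-1,$$
in the $d$ unknowns $(u,\beta)$. They have a nonzero solution, and any such solution has $u\ne0$. Normalize it so that $\|u\|=1$ and $u^Tw_d\le0$. For every $l$ we have $|\beta|e^{-\tau_l}\le|\beta|e^{-\tau_1}\le1$. The weights for $(0,0)$ now give
$$\beta=\sum_{l\ge d}\omega_l\big(\beta e^{-\tau_l}-u^Tw_l\big)\le2\sum_{l\ge d}\omega_l\le2e^{-\tau_d}.$$
The weights for $(\tau,\rho u)$ then give
$$\rho\le\beta\sum_{l<d}\omega_le^{-\tau_l}+\sum_{l>d}\omega_l\le2e^{-\tau_d}e^{-\tau}+e^{\tau-\tau_{d+1}}.\qquad\square$$

**PROPOSITION 2**

If the cone generated by $N$ vectors of $L$ contains $T([0,\ell],\rho)$, then
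$$\ell\le\kappa\log(4/\rho)+\tfrac12\log2 .$$

*Proof*

We may assume that $\ell>0$. The generators then correspond to points of $B$ whose convex hull has an interior point. Moving them radially away from that point, until they reach the unit sphere, only enlarges the hull. A small perturbation along the sphere moves them off the points $(\pm1,0)$, and the hull still contains a slightly shorter and thinner tube. Since the claimed bound is continuous in $\ell$ and $\rho$, we may assume that the generators are as in lemma 2.

Let $\Lambda=\log(4/\rho)$. Let $t_i$ be the point of $[-\Lambda,\ell+\Lambda]$ nearest to $\tau_i$, with $t_0=-\Lambda$ and $t_{N+1}=\ell+\Lambda$. We claim that
$$t_{i+d}-t_i\le2\Lambda\quad(0\le i\le N-d+1),\qquad t_1+t_2\le\log2,\qquad t_d+t_{d+1}\le2\Lambda.\tag{6}$$

Suppose that the first inequality fails. The midpoint $\tau$ of $t_i$ and $t_{i+d}$ then lies in $[0,\ell]$. Moreover, $\tau_i\le t_i<\tau-\Lambda$ and $\tau_{i+d}\ge t_{i+d}>\tau+\Lambda$. Now (2) gives $\rho<\rho/2$, which is false. In particular, the case $i=0$ shows that $t_d\le\Lambda$.

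If $t_1=-\Lambda$, the second inequality follows from $t_2\le t_d\le\Lambda$. Otherwise $t_1\le\tau_1$ and $t_2\le\tau_2$, and it follows from (3).

If $t_d=-\Lambda$, then $t_1=-\Lambda$ and $t_{d+1}\le\Lambda$, so the third inequality holds. Otherwise $t_d\le\tau_d$ and $t_{d+1}\le\tau_{d+1}$. Suppose that $t_d+t_{d+1}>2\Lambda$, and put $\tau=(t_{d+1}-t_d)/2\ge0$. Then $\tau+t_d=t_{d+1}-\tau>\Lambda$, so $\tau<\ell$, and (4) gives $\rho<3\rho/4$. This contradiction proves (6).

Put $S_i=t_i+t_{i+1}$. The map $(\lambda,\mu,\xi)\mapsto(e^\ell\mu,e^{-\ell}\lambda,\xi)$ preserves $L$ and the tube, and it replaces $\tau$ by $\ell-\tau$. The third inequality of (6), applied after this map, reads $2\ell-S_{N-d}\le2\Lambda$. Since $N-d=(k-1)d+j$, the first inequality gives $S_{N-d}\le S_j+4(k-1)\Lambda$. Consequently,
$$2\ell\le(4k-2)\Lambda+S_j .$$
If $j=1$, then $S_j\le\log2$. Otherwise $S_j\le S_d\le2\Lambda$. The result follows in both cases. □

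**PROPOSITION 3**

If $\ell\ge0$ and
$$\ell\le\kappa\log\frac1{2(d-1)\rho}-\tfrac12\log2,$$
then some $N$ vectors of $L$ generate a cone containing $T([0,\ell],\rho)$.

*Proof*

Put $\Lambda=-\log(2(d-1)\rho)$, which is positive. Let $u_1,\dots,u_d$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{d-1}$. Its inradius is $1/(d-1)$. Call the $d$ vectors $(e^\sigma,e^{-\sigma},u_i)$ the *layer at $\sigma$*.

Suppose that $|\tau-\sigma|\le\Lambda$ and $\|\xi\|\le\rho$, and put $\theta=\frac12e^{-|\tau-\sigma|}\ge(d-1)\rho$. Then
$$(e^\tau,e^{-\tau},\xi)=\theta\,(e^\sigma,e^{-\sigma},\xi/\theta)+(\lambda,\mu,0),$$
where the first term lies in the cone of the layer, $\lambda\ge e^\tau/2$, and $0\le\mu\le e^{-\tau}$.

If $j\ge2$, take the layers at $\Lambda,3\Lambda,\dots,(2k-1)\Lambda$, together with $(1,0,0)$ and $(0,1,0)$. The cone of these $kd+2\le N$ vectors contains $T([0,2k\Lambda],\rho)$.

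If $j=1$, take the layers at $0,2\Lambda,\dots,(2k-2)\Lambda$, together with $(1,0,0)$. For $\tau\ge\frac12\log2$ we have $\lambda\ge\mu$, and
$$(\lambda,\mu,0)=\mu(1,1,0)+(\lambda-\mu)(1,0,0).$$
The vector $(1,1,0)$ is the average of the first layer. Hence the cone contains $T([\frac12\log2,(2k-1)\Lambda],\rho)$, and a map (1) completes the proof. □

Let $E(a,b)=\{x\in\mathbb R^d\mid x_1^2/b^2+\|x'\|^2/a^2\le1\}$.

**THEOREM 1**

Let $0<a\le1$ and $0<b<1$. For the existence of $N$ points of $B$ whose convex hull contains $E(a,b)$, the condition
$$1-b^2\ge\tfrac12(a/6)^\kappa$$
is necessary, and the condition
$$1-b^2\ge6\big(2(d-1)a\big)^\kappa$$
is sufficient.

*Proof*

The tube $T([-\ell/2,\ell/2],\rho)$ corresponds to the set
$$\{x\mid|x_1|\le\eta,\ \|x'\|^2\le\rho^2(1-x_1^2)\},\qquad e^\ell=\frac{1+\eta}{1-\eta}.$$
For $\eta=b^2$ and $\rho=a/\sqrt2$, this set lies in $E(a,b)$, because $b^2(2-b^2)\le1$. Proposition 2 then gives
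$$\frac1{1-b^2}\le e^\ell\le\sqrt2\,\big(4\sqrt2/a\big)^\kappa\le2(6/a)^\kappa .$$

For $\eta=b$ and $\rho=a$, the set contains $E(a,b)$. The second condition gives $e^\ell\le4/(1-b^2)\le\frac23(2(d-1)a)^{-\kappa}$. Since $\frac23<1/\sqrt2$, proposition 3 applies. □

**COROLLARY 1**

Let a ball of radius $r>0$ have its center at distance $\zeta<1-r$ from the origin, and put $V^2=(1-r)^2-\zeta^2$. For a polytope with at most $N$ vertices to fit between this ball and $B$, the condition $V^2\ge(r/324)^{\kappa+1}$ is necessary, and the condition $V^2\ge(25(d-1)^2r)^{\kappa+1}$ is sufficient. The same holds with facets in place of vertices.

*Proof*

Put $U^2=(1+r)^2-\zeta^2=V^2+4r$, with $U,V>0$, and place the center on the first axis. In homogeneous coordinates the inner ball is given by
$$4\|\xi\|^2\le(U^2+V^2)\lambda\mu-\big((1-\zeta)^2-r^2\big)\lambda^2-\big((1+\zeta)^2-r^2\big)\mu^2 .$$
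The last two bracketed coefficients have product $U^2V^2$, so a map (1) makes both equal to $UV$. The ball then becomes $E(a,b)$ with $a=(U-V)/2$ and $b=(U-V)/(U+V)$. In particular,
$$r/U\le a\le2r/U,\qquad V/U\le1-b^2\le4V/U .$$

Necessity is trivial if $V^2>5r$. Otherwise $2\sqrt r\le U\le3\sqrt r$, and theorem 1 gives
$$V\ge(U/8)\big(r/(6U)\big)^\kappa\ge(\sqrt r/18)^{\kappa+1}.$$

For sufficiency it is enough that $V\ge6U^{1-\kappa}(4(d-1)r)^\kappa$. As $U\ge2\sqrt r$ and $\kappa\ge1$, the right side is at most
$$12\sqrt r\,\big(2(d-1)\sqrt r\big)^\kappa\le\big(5(d-1)\sqrt r\big)^{\kappa+1}.$$

Finally, let $M=\operatorname{diag}(b,a,\dots,a)$, and let $P^\circ$ denote the polar of $P$. Then $MB\subseteq P\subseteq B$ is equivalent to $MB\subseteq MP^\circ\subseteq B$. This exchanges vertices and facets. □

## 5. Construction of worst-case problems

We now relate $\delta_N$ to nested cones. For $s>0$, let
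$$Q(s)=\{\tau(x-y)\mid\tau>0,\ x\in K,\ h(x)>s\}.$$

**LEMMA 3**

Let $0<s<\varepsilon$, and let $S\subset K$ be compact. There is a polytope $F_A\supseteq S$, with $y$ in its interior and true gap at most $\varepsilon$, for which the cone $R$ of every valid $y$-disjunction lies in $Q(s)$.

*Proof*

Let $X$ be the convex hull of $S$ and $\overline K\cap\{h\le s\}$. A point of $X$ with $h\ge\varepsilon$ is a convex combination of points of $\overline K$ with positive weight on some point of $S$, so it lies in $K$. Thus the compact convex set $X$ misses the closed set $\{h\ge\varepsilon\}\setminus K$. Let $F_A$ be a polytope which contains $X$ in its interior and is close enough to $X$ to miss this set too. Then $y\in\operatorname{Int}(F_A)$, and the true gap is at most $\varepsilon$.

Let $v\in R$, so that no point $y+\tau v$ with $\tau>0$ is feasible. For small $\tau$ these points lie in $F_A$, and hence in $K$. The ray therefore leaves $K$ at a point $z\ne y$. If $h(z)\le s$, then $z\in X\setminus K\subseteq F$, which is impossible. So $h(z)>s$, and $v\in Q(s)$. □

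**PROPOSITION 4**

Let $K$ be round at $y$.

(i) If $t\ge\varepsilon$ and some $N$-cone satisfies $Q(t)\subseteq R\subseteq Q(\varepsilon)$, then $\delta_N(\varepsilon)\le t$.

(ii) If $\delta_N(\varepsilon)<t$ and $0<s<\varepsilon$, then some $N$-cone satisfies $Q(t)\subseteq R\subseteq Q(s)$.

*Proof*

(i) Let $F_A$ have true gap at most $\varepsilon$. A point of $y+R$ has the form $y+\tau(x-y)$ with $\tau>0$, $x\in K$ and $h(x)>\varepsilon$. It lies in $K$ if $\tau\le1$, and it has $h>\varepsilon$ if $\tau>1$. In neither case is it feasible, so the disjunction is valid. Every point of $F_A$ with $h>t$ is infeasible. It therefore lies in $K$, and hence in $y+R$. So the certified gap is at most $t$.

(ii) Choose $\theta\in(0,1)$ with $\delta_N(\varepsilon)<\theta t$. By roundness,
$$S=\{y+\theta(x-y)\mid x\in\overline K,\ h(x)\ge t\}$$
is a compact subset of $K$. The polytope of lemma 3 has a valid $N$-term $y$-disjunction with certified gap less than $\theta t$. Since $h\ge\theta t$ on $S$, we have $S\subseteq y+R$. Hence $Q(t)\subseteq R\subseteq Q(s)$. □

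The next example shows that, without a condition such as roundness, no number of terms gives a useful guarantee.

*Example 2.* Write $x=(\bar x,x_n)$. Let $y=0$, $h(x)=x_n$ and $g(x)=\min\{x_n-\|\bar x\|,\,1-x_n\}$. We show that $\delta_N(\varepsilon)=1$ for all $N\ge2$ and $0<\varepsilon<1$.

Two opposite half-spaces certify a gap of at most $1$. For the reverse inequality, choose $\rho<1$ so large that $N$ caps of angular radius $\arccos\rho$ cannot cover the unit sphere of $\mathbb R^{n-1}$. Then no intersection of $N$ half-spaces lies between the concentric balls of radii $\rho$ and $1$. Apply lemma 3 with $S=\{x\mid x_n=t,\ \|\bar x\|\le\rho t\}$, where $0<t<1$. A certified gap below $t$ would give $S\subseteq R\subseteq\{\|\bar x\|<x_n\}$. The section at $x_n=t$ contradicts the choice of $\rho$.

The hard polytopes necessarily have more than $N$ facets, for the following reason.

**PROPOSITION 5**

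If $F_A$ has $m$ facets, then some valid $m$-term $y$-disjunction certifies the true gap.

*Proof*

Let $\gamma$ be the true gap. If $\gamma=0$, use the half-space $h\le0$. If $h\le\gamma$ on all of $F_A$, use two opposite half-spaces. Otherwise let $A_ix\ge f_i$ be the facet inequalities, and put
$$R=\{v\mid\gamma A_iv-(A_iy-f_i)\,c^Tv>0,\ i=1,\dots,m\}.$$
Every point of $F_A$ with $h>\gamma$ lies in $y+R$, so it remains to prove validity.

Let $v\in R$. Then $c^Tv<0$, since otherwise $A_iv>0$ for all $i$ and $F_A$ would be unbounded. Scale $v$ so that $h(y+v)=\gamma$. The defining inequalities then give $y+v\in\operatorname{Int}(F_A)$. The points $y+\tau v$ with $\tau>1$ are infeasible. For $\tau$ near $1$ they lie in $F_A$, and hence in $K$. By convexity, the points with $0<\tau\le1$ lie in $K$ as well. □

## 6. The certified gap

From now on $d=n-1$, $N\ge n$, $\|c\|=1$, and $K$ is round at $y$. Put
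$$p=\tfrac12(1-c^T\nu),\qquad q=\tfrac12(1+c^T\nu),\qquad\alpha=\frac{\kappa}{\kappa+2}.$$

Consider the ball of diameter $1$ with inward normal $\nu$ at $y$. A ray $y+\tau v$ with $\nu^Tv>0$ leaves it at $\tau=\nu^Tv/\|v\|^2$. For this ball, $Q(s)$ is therefore
$$W(s)=\{v\mid\nu^Tv>0,\ -(\nu^Tv)(c^Tv)>s\|v\|^2\}.$$
For $K$ itself, definition 4 gives
$$W(s/D_1)\subseteq Q(s)\subseteq W(s/D_2).\tag{7}$$
Choose orthonormal coordinates $(v_0,v_1,v')$ in which $\nu=(\sqrt p,\sqrt q,0)$ and $-c=(\sqrt p,-\sqrt q,0)$. Then
$$W(s)=\{v\mid v_0>0,\ (q+s)v_1^2+s\|v'\|^2<(p-s)v_0^2\},\tag{8}$$
which is empty for $s\ge p$.

**LEMMA 4**

Let $0<s<t<p$, and define $a,b>0$ by
$$a^2=\frac{s(p-t)}{t(p-s)},\qquad b^2=\frac{(q+s)(p-t)}{(q+t)(p-s)}=1-\frac{t-s}{(p-s)(q+t)}.\tag{9}$$
An $N$-cone lies between $W(t)$ and $W(s)$ if and only if there are $N$ points of $B$ whose convex hull contains $E(a,b)$.

*Proof*

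The section of $W(s)$ at $v_0=1$ is an open ellipsoid $Z_s\subset\mathbb R^d$. One semi-axis is $\sqrt{(p-s)/(q+s)}$, and the others are $\sqrt{(p-s)/s}$.

An $N$-cone containing $W(t)$ contains $(1,0,0)$. It can therefore be written as
$$\{(v_0,x)\mid w_i^Tx<v_0,\ i=1,\dots,N\}.$$
Such a cone contains $W(t)$ exactly when every $w_i$ lies in $Z_t^\circ$. It lies in $W(s)$ exactly when its section at $v_0=1$ lies in $Z_s$, because a bounded section excludes vectors with $v_0\le0$. By polarity, this holds exactly when the convex hull of the $w_i$ contains $Z_s^\circ$. The positive diagonal map which takes $Z_t^\circ$ to $B$ takes $Z_s^\circ$ to $E(a,b)$. □

Suppose that $K$ is an ellipsoid. An affine change of variables and a scaling of $c$ make it a ball of diameter $1$, with $\|c\|=1$. We call this the *normalized* problem. Gaps are then measured as fractions of the range of $c^Tx$ over $K$, and $p$ and $q$ are the fractions of that range below and above $c^Ty$.

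**THEOREM 2**

For a normalized ellipsoid and $0<\varepsilon<p$, the value $\delta_n(\varepsilon)$ is the unique root $\delta\in(\varepsilon,p)$ of
$$(n-2)\sqrt{\frac\varepsilon\delta}+\sqrt{\frac{q+\varepsilon}{q+\delta}}=\sqrt{\frac{p-\varepsilon}{p-\delta}}.\tag{10}$$
If $q>0$, then as $\varepsilon\to0$,
$$\delta_n(\varepsilon)\sim\big(2pq(n-2)\big)^{2/3}\varepsilon^{1/3}.$$
If $q=0$, then $\delta_n(\varepsilon)=(n-1)^2\varepsilon/(1+n(n-2)\varepsilon)$.

*Proof*

Here $Q=W$. Let $\Phi(s,t)=b+(n-2)a$, with $a,b$ as in (9). By lemmas 1 and 4, an $n$-cone lies between $Q(t)$ and $Q(s)$ exactly when $\Phi(s,t)\le1$.

The function $\Phi$ is continuous. It decreases strictly in $t$, from $n-1$ at $t=s$ to $0$ at $t=p$. Equation (10) says that $\Phi(\varepsilon,\delta)=1$, so it has a unique root, and proposition 4(i) gives $\delta_n(\varepsilon)\le\delta$.

If this inequality were strict, we could choose $t$ with $\max\{\varepsilon,\delta_n(\varepsilon)\}<t<\delta$. Proposition 4(ii) would give $\Phi(s,t)\le1$ for all $s\in(0,\varepsilon)$. Then $\Phi(\varepsilon,t)\le1$, contrary to $t<\delta$.

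Let $q>0$ and $\varepsilon\to0$. Equation (10) forces $\delta\to0$, and then $\varepsilon/\delta\to0$. Expanding its last two square roots gives
$$(n-2)\sqrt{\varepsilon/\delta}\sim\frac\delta{2p}+\frac\delta{2q}=\frac{\delta}{2pq},$$
which is the asymptotic formula. For $q=0$ we have $p=1$, and (10) can be solved directly. □

**LEMMA 5**

Let $p,q>0$ and $0<s<p$.

(i) If $t>0$ and some $N$-cone satisfies $W(t)\subseteq R\subseteq W(s)$, then $t\ge(pq/72)s^\alpha$.

(ii) Such a cone exists for $t=12(n-2)^2s^\alpha$.

*Proof*

(i) The claim is trivial for $t>p/2$, so let $t\le p/2$. By (8) we have $t\ge s$. Equality is impossible, since an ellipsoid of dimension $d\ge2$ is not polyhedral. From (9), $a^2\ge s/(2t)$ and $1-b^2\le2t/(pq)$. Lemma 4 and theorem 1 give
$$\frac{2t}{pq}\ge\frac12\Big(\frac{s}{72t}\Big)^{\kappa/2}.$$
Hence $t\ge(pq/4)^{1-\alpha}(s/72)^\alpha\ge(pq/72)s^\alpha$.

(ii) If $t\ge p$, take $R=\varnothing$. Otherwise $12s\le t<p$, and (9) gives $a^2\le s/t$ and $1-b^2\ge t/2$. By lemma 4 and theorem 1, it suffices that
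$$\frac t2\ge6\Big(\frac{4(n-2)^2s}{t}\Big)^{\kappa/2}.$$
This is equivalent to $t\ge12^{1-\alpha}(4(n-2)^2s)^\alpha$, which holds. □

**THEOREM 3**

Let $N\ge n\ge3$ and $\|c\|=1$. Let $K$ be round at $y$, with $c\ne\pm\nu$. Put
$$\kappa=\Big\lfloor\frac{N-1}{n-1}\Big\rfloor+\Big\lfloor\frac{N-2}{n-1}\Big\rfloor,\qquad\alpha=\frac\kappa{\kappa+2}.$$
Then, for $0<\varepsilon<pD_1$,
$$\frac{pq}{72}\,D_1\Big(\frac\varepsilon{D_2}\Big)^\alpha\ \le\ \delta_N(\varepsilon)\ \le\ 12(n-2)^2D_2\Big(\frac\varepsilon{D_1}\Big)^\alpha .$$

*Proof*

Let $t=12(n-2)^2(\varepsilon/D_1)^\alpha$. By lemma 5(ii) and (7), some $N$-cone satisfies
$$Q(D_2t)\subseteq W(t)\subseteq R\subseteq W(\varepsilon/D_1)\subseteq Q(\varepsilon).$$
Since $D_2t\ge\varepsilon$, proposition 4(i) gives the upper bound.

Now let $t>\delta_N(\varepsilon)$ and $0<s<\varepsilon$. By proposition 4(ii) and (7), some $N$-cone satisfies
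$$W(t/D_1)\subseteq Q(t)\subseteq R\subseteq Q(s)\subseteq W(s/D_2).$$
Lemma 5(i) gives $t/D_1\ge(pq/72)(s/D_2)^\alpha$. Letting $t\downarrow\delta_N(\varepsilon)$ and $s\uparrow\varepsilon$ gives the lower bound. □

## 7. Numerical consequences

Table 1 lists the first exponents given by theorem 3.

Table 1. Exponent of the certified gap

| Linear programs $N$ | $n$ | $n+1,\dots,2n-2$ | $2n-1$ | $2n,\dots,3n-3$ | $3n-2$ |
|---|---|---|---|---|---|
| Exponent $\alpha$ | $1/3$ | $1/2$ | $3/5$ | $2/3$ | $5/7$ |

Table 2 gives the root of (10), to two significant figures, for a normalized ellipsoid with $p=q=1/2$ and $\varepsilon=10^{-6}$. With forty variables, a point $y$ which is optimal to one part in a million may admit no valid $n$-term $y$-disjunction certifying a gap below seven percent.

Table 2. Worst-case certified gap with $n$ linear programs

| $n$ | 3 | 6 | 20 | 40 |
|---|---|---|---|---|
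| $\delta_n(10^{-6})$ | 0.0063 | 0.016 | 0.043 | 0.071 |

The constants in theorem 3 do not depend on $N$, so $N$ may grow as $\varepsilon$ decreases. Consider a normalized ellipsoid with $p,q>0$ and $0<\varepsilon<p$. Since $\kappa<2N/(n-1)$, a guarantee $\delta_N(\varepsilon)\le\Gamma\varepsilon$ with $\Gamma\ge1$ requires
$$N>(n-1)\left(\frac{\log(1/\varepsilon)}{\log\big(72\Gamma/(pq)\big)}-1\right).$$
Conversely, $N=(n-1)\lceil\log_2(1/\varepsilon)\rceil+2$ gives $\delta_N(\varepsilon)\le24(n-2)^2\varepsilon$. For fixed $n$ and $p$, the number of linear programs needed to certify a gap of order $\varepsilon$ in the worst case is therefore $\Theta(\log(1/\varepsilon))$.

Two limitations should be noted. First, the upper bounds show that the lower bounds are sharp, but they do not give an algorithm, because the cone is constructed from a known bound on the true gap. Second, the worst case is taken over polytopes with any number $m$ of facets. Proposition 5 settles the case $m\le N$, and we have not determined the exponent for a fixed $m>N$.
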